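# SMALL NUMERICAL RANK REPLACES FLATNESS IN APPROXIMATE MINIMIZER EXTRACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the moment relaxation of order $d$ of a polynomial optimization problem on the unit ball of $\mathbb R^g$, with an objective and any number of constraints of degree at most $k$. Suppose that the Hankel matrix of a feasible solution has at most $r$ eigenvalues above a tolerance $\tau<1$, where $r\ge g+d$, and put $d_\tau=\min\{d,\log(1/\tau)/\log(g+d)\}$. We prove that if $d_\tau\ge C\log r$, then a finitely supported measure reproduces the moments of degree at most $k$, and satisfies the constraints on average, up to the error $C(\log r/d_\tau)^2$. Errors are relative to supremum norms, and $C$ depends only on $k$. No flatness, spectral gap or bound on the condition number is assumed. For the exact rank the number of variables drops out, and the estimate is optimal up to the constant once $r$ exceeds a fixed power of $d$. In particular, on the sphere a solution with a fixed relative gap has rank exponential in $d$.

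*2020 Mathematics Subject Classification.* Primary 90C23, 44A60; Secondary 90C22, 47A57.

*Key words and phrases.* Polynomial optimization, moment problem, Hankel matrix, numerical rank, flat extension, GNS construction.

## 1. Introduction

A polynomial optimization problem (POP) on the Euclidean unit ball $B\subset\mathbb R^g$ asks for

$$f^*=\min\{f(a)\colon a\in B,\ s_1(a)\ge0,\dots,s_h(a)\ge0\},\tag{1.1}$$

where $f,s_1,\dots,s_h$ are real polynomials of degree at most $k$. With $s_0=1-|x|^2$, Lasserre's relaxation of order $d$ [Las01] is the semidefinite program

$$f^{(d)}=\min\big\{\varphi(f)\colon \varphi(1)=1,\ \varphi(q^2)\ge0,\ \varphi(s_iq^2)\ge0\big\}.\tag{1.2}$$

Here $\varphi$ is a linear functional on polynomials of degree at most $2d$, and $q$ runs over all polynomials for which the conditions make sense. The functional is recorded in the Hankel matrix $H=(\varphi(x^{\alpha+\beta}))_{|\alpha|,|\beta|\le d}$.

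The classical way back from (1.2) to (1.1) uses flatness. If $H$ has the same rank as a suitable submatrix of lower order, then $\varphi$ comes from a measure [CF96], and the Gelfand-Naimark-Segal (GNS) construction or the algorithm of [HL05] finds its atoms. A very small rank also suffices: in the homogeneous unconstrained setting, rank at most $3d-3$ forces a representing measure when $d\ge3$ [Ble15].

Exact rank conditions cannot be verified on computed data. Klep, Povh and Volčič [KPV18] therefore studied the stability of extraction. For commutative problems they assume that the data lie within distance $\epsilon$ of a flat Hankel matrix with the same upper left block. They obtain an error of order $\epsilon^{1/4^{g-1}}$, with a constant that depends on the least nonzero singular value of that block [KPV18, Corollary 5.8]. In practice one sees only the eigenvalues of $H$, and discards those below a tolerance. The eigenvalues need not have a gap, and a flat matrix need not be nearby. This leaves the question of what the eigenvalues alone guarantee.

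We show that they suffice for approximate extraction. Suppose that at most $r$ eigenvalues of $H$ exceed $\tau\in[0,1)$, where $r\ge g+d$, and set

$$d_\tau=\min\Big\{d,\frac{\log(1/\tau)}{\log(g+d)}\Big\},\qquad \varepsilon=C\Big(\frac{\log r}{d_\tau}\Big)^2,\tag{1.3}$$

with $d_0=d$ and $C=C(k)$. If $d_\tau\ge C\log r$, then in degrees at most $k$ the functional $\varphi$ is within $\varepsilon$ of a measure whose mean constraint violation is at most $\varepsilon$. Thus for a fixed accuracy the rank may grow exponentially with $d$.

Convergence rates for (1.2) give information of a different kind. General moment estimates are proved in [BM23]. On the sphere, the error relative to the range of $f$ is $O_k((g/d)^2)$ once $d$ exceeds a multiple of $g$ [FF21]. For a fixed problem, the rate $O(d^{-4})$ on the ball and the sphere, and the rate $O(d^{-2})$ under a linear error bound, were recently obtained in [B+26]. Those results do not use the rank. Our estimate takes effect at orders proportional to $\log r$, which can be exponentially smaller than $g$.

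### 1.1. Contributions

The results are as follows.

(i) In Section 3 we show that, under the above assumptions, polynomial maps of degree at most $k$ that are bounded on the ball give GNS operators bounded independently of $g$ (Proposition 3.1). This allows us to measure all errors in the supremum norm.

(ii) In Section 4 we decompose the functional, up to a negligible error, into vector states of approximate joint eigenvectors of these operators (Theorem 4.2).

(iii) The main result, Theorem 5.1, establishes the bound (1.3). It also holds on the cube, with errors relative to the $\ell^1$ norm of the coefficients. On the ball and for $\tau=0$ one may take $r=\operatorname{rk}H+d$, whatever $g$ is (Corollary 5.2).

(iv) Subsection 5.2 contains the consequences for POP. On the sphere, a relative gap $\gamma\le1$ forces $\operatorname{rk}H\ge e^{c\sqrt\gamma\,d}-d$, with $c=c(k)>0$, and limits the decay of the eigenvalues of $H$.

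(v) Theorem 5.5 shows that on the ball, for $\tau=0$ and $d^C\le r\le e^d$, the error cannot be of smaller order than $(\log r/d)^2$.

Several of our tools have a history. Rounding by conditioning or reweighting, often with entropy as a potential, was developed in [BRS11, RT12, BKS14, BKS17]; see [JWX26] for a recent approach on the sphere. For actual measures, Eldan [Eld20] uses entropy to obtain decompositions into pieces of small covariance. The two perturbations in Section 4 are the diffusive and the jump measurement of quantum trajectory theory [WM10]. The Golden-Thompson inequality is used as in [AW02], and exponential weights as in [CT73].

## 2. Preliminaries

In this section we fix notation and set up a GNS construction that discards small eigenvalues. Throughout, $k\ge2$ is fixed and logarithms are natural. The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line.

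### 2.1. Hankel matrices

Let $\mathbb R[x]_n$ be the space of polynomials of degree at most $n$ in the commuting variables $x_1,\dots,x_g$. We write $\|p\|_1$ and $\|p\|_2$ for the norms of the coefficient vector of $p$. Two settings are treated together.

* *The ball.* Here $B=\{|a|\le1\}$ is defined by $1-|x|^2$, and $\|p\|=\max_B|p|$. We let $\mathcal F$ be the set of $F\in\mathbb R[x]_k^g$ with $|F|^2=\sum_jF_j^2\le1$ on $B$.
* *The cube.* Here $B=[-1,1]^g$ is defined by the polynomials $1-x_j^2$, and $\|p\|=\|p\|_1$. We let $\mathcal F$ be the set of $F\in\mathbb R[x]_k^g$ with $\sum_j\|F_j\|_1^2\le1$.

A **state of order $d$** on $B$ is a linear functional $\varphi$ on $\mathbb R[x]_{2d}$ such that $\varphi(1)=1$, its Hankel matrix $H$ is positive semidefinite, and $\varphi(sq^2)\ge0$ for all $q\in\mathbb R[x]_{d-1}$ and all defining polynomials $s$ of $B$.

A polynomial $s\in\mathbb R[x]_k$ is **admissible** if $\varphi(sq^2)\ge0$ for all $q\in\mathbb R[x]_{d-k}$. If $\varphi$ is feasible for (1.2), then every $s_i$ is admissible. We measure the violation of all constraints at once by

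$$\operatorname{viol}(a)=\sup\{-s(a)\colon s\text{ admissible},\ \|s\|\le1\}\ge0 .$$

Put $\|q\|_H=\varphi(q^2)^{1/2}$. In both settings $\|x_jq\|_H\le\|q\|_H$ for $\deg q<d$, and hence

$$\|pq\|_H\le\|p\|_1\|q\|_H\qquad(\deg p+\deg q\le d).\tag{2.1}$$

Until the end of Section 4 we put $R=g+d$ and assume

$$r\ge R,\qquad d\ge A_1\log r,\qquad H\text{ has at most }r\text{ eigenvalues greater than }R^{-A_0d}.\tag{2.2}$$

The constants $A_0,A_1\ge1$ are sufficiently large in terms of $k$. In particular $d\ge4k$ and $R\ge3$.

There is $c_0=c_0(k)$ such that

$$2\|p\|_1\le R^{c_0}\|p\|\qquad(p\in\mathbb R[x]_k).\tag{2.3}$$

Indeed, there are at most $R^k$ monomials, and each involves at most $k$ variables. Setting the other variables to zero shows that each coefficient has modulus at most $C\|p\|$.

### 2.2. Standard inequalities

We use the following results.

* On the Euclidean ball, $|\nabla p|\le k^2\max_B|p|$ for $p\in\mathbb R[x]_k$ [Kel28].
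* For symmetric matrices, $\operatorname{Tr}e^{Y+Z}\le\operatorname{Tr}(e^Ye^Z)$ (Golden-Thompson), and $\operatorname{Tr}e^Y$ is monotone in $Y$ [Bha97]. Traces are not normalized.
* Let $y$ be a standard Gaussian vector. If $T_j$ are $n_1\times n_2$ matrices with $\sum T_j^\intercal T_j\preceq I$ and $\sum T_jT_j^\intercal\preceq I$, then $\mathbb E\|\sum y_jT_j\|\le\sqrt{2\log(n_1+n_2)}$ [Tro15, Theorem 4.1.1].
* If $\zeta$ is an $L$-Lipschitz function of $y$, then $(\mathbb E|\zeta-\mathbb E\zeta|^{2m})^{1/2m}\le C_0L\sqrt m$ for $m\ge1$, with an absolute constant $C_0\ge1$. This is Gaussian concentration [BLM13, Theorem 5.6], integrated.

The first result gives a division property on the ball. For $f\in\mathbb R[x]_k$ and $a\in B$, put $F=\int_0^1\nabla f(a+t(x-a))\,dt$. Then

$$f=f(a)+\sum_j(x_j-a_j)F_j,\qquad \deg F_j\le\deg f-1,\qquad |F|\le k^2\|f\|\text{ on }B.\tag{2.4}$$

### 2.3. GNS construction with a cutoff

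Let $\mathcal H=\mathbb R[x]_d/\ker H$, with the scalar product $\langle[p],[q]\rangle=\varphi(pq)$. Put $D=\lfloor d/2\rfloor$ and

$$\|q\|_R^2=\sum_\alpha R^{2|\alpha|}q_\alpha^2 .$$

There are at most $R^j$ monomials of degree $j$. By Cauchy-Schwarz, $\|q\|_1\le2\|q\|_R$, and

$$\|q\|_1\le R^{-D/2}\|q\|_R\quad\text{if all monomials of }q\text{ have degree}>D.\tag{2.5}$$

Let $E\colon(\mathbb R[x]_D,\|\cdot\|_R)\to\mathcal H$ be the map $q\mapsto[q]$. For real $n\le D$, let $\mathcal W_n$ be spanned by the eigenvectors of $EE^\intercal$ with eigenvalue greater than $R^{-n}$, and let $\pi_n$ be the orthogonal projection onto $\mathcal W_n$. We abbreviate $\mathcal W=\mathcal W_D$ and $\pi=\pi_D$.

The nonzero eigenvalues of $EE^\intercal$ are those of $(R^{-|\alpha|-|\beta|}H_{\alpha\beta})_{|\alpha|,|\beta|\le D}$. Hence the min-max principle and (2.2) give

$$\dim\mathcal W\le r .$$

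Define a symmetric operator $N\prec D$ on $\mathcal W$ by $EE^\intercal|_{\mathcal W}=R^{-N}$. It measures both the degree and the size of the coefficients needed to represent a vector. By the singular value decomposition of $E$, each $\xi\in\mathcal W$ has the form

$$\xi=[q],\qquad q\in\mathbb R[x]_D,\qquad\|q\|_R=\|R^{N/2}\xi\|\le R^{D/2}\|\xi\|,\tag{2.6}$$

and every $q\in\mathbb R[x]_D$ satisfies

$$\|R^{N/2}\pi[q]\|\le\|q\|_R,\qquad\|(1-\pi_n)[q]\|\le R^{-n/2}\|q\|_R .\tag{2.7}$$

For $p\in\mathbb R[x]_{2k}$ and $\xi=[q]$ with $\deg q\le D$, the vector $p\xi=[pq]$ is well defined by (2.1). The **GNS operators** are

$$X_p\colon\mathcal W\to\mathcal W,\qquad \xi\mapsto\pi(p\xi).$$

They are symmetric, linear in $p$, and of norm at most $\|p\|_1$. They need not commute. We control this failure at a unit vector $\psi\in\mathcal W$ by

$$\operatorname{def}(\psi)=\max_{|\alpha|\le2k}\|(1-\pi)x^\alpha\psi\|\le1 .$$

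**Lemma 2.1.** *Let $p\in\mathbb R[x]_{2k}$, $z\in\mathbb R[x]_k$, and let $\psi\in\mathcal W$ be a unit vector. Then*

1. $\|R^{N/2}X_pR^{-N/2}\|\le2R^{2k}\|p\|_1$;
2. $\operatorname{def}(\psi)\le2R^{2k-(D-n)/2}+\|(1-\pi_n)\psi\|$ *for* $n\le D$;
3. $X_{z^2}\succeq X_z^2$ *and* $\langle(X_{z^2}-X_z^2)\psi,\psi\rangle\le\|z\|_1^2\operatorname{def}(\psi)$;
4. $\|[X_p,X_z]\psi\|\le2\|p\|_1\|z\|_1\operatorname{def}(\psi)$.

*Proof.* Represent $\xi\in\mathcal W$ as in (2.6), and write $pq=q'+q''$, where $q'$ collects the terms of degree at most $D$. Both $\|q'\|_R$ and $\|q''\|_R$ are at most $K=R^{2k}\|p\|_1\|R^{N/2}\xi\|$. Apply (2.7) to $q'$, and (2.1) and (2.5) to $q''$. This gives

$$\|R^{N/2}X_p\xi\|\le2K,\qquad\|(1-\pi)p\xi\|\le2R^{-D/2}K .$$

The first inequality is (1). For (2), apply the second to $\xi=\pi_n\psi$, and apply (2.1) to $(1-\pi_n)\psi$.

Statement (3) follows from $\langle(X_{z^2}-X_z^2)\xi,\xi\rangle=\|(1-\pi)z\xi\|^2$. Finally, the Hankel property gives $\langle z\psi,p\xi\rangle=\langle p\psi,z\xi\rangle$. Hence

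$$\langle[X_p,X_z]\psi,\xi\rangle=\langle(1-\pi)p\psi,z\xi\rangle-\langle(1-\pi)z\psi,p\xi\rangle,$$

which implies (4). □

## 3. Boundedness of the GNS operators

On the ball, (2.1) and (2.3) bound the operators $X_{F_j}$, for $F\in\mathcal F$, only by a power of $R$. In this section we use the assumption on the eigenvalues to replace that power by a constant.

**Proposition 3.1.** *Assume (2.2). There is $\beta=\beta(k)\ge1$ such that*

$$\sum_j\|F_j\xi\|^2\le\beta^2\|\xi\|^2\qquad(F\in\mathcal F,\ \xi\in\mathcal W).$$

The main step passes from bounds on the scalar polynomials $u\cdot F=\sum u_jF_j$ to a bound on $|F|$. Let $m$ be the least even integer with $m\ge1024\log r$.

**Lemma 3.2.** *Let $F\in\mathcal F$, $n\le d-k$, $b\ge1$ and $\lambda\ge R^{-A_0d}$. Suppose that*

$$\|(u\cdot F)q\|_H^2\le b^2\|q\|_H^2+\lambda\|q\|_1^2\tag{3.1}$$

*for all unit vectors $u\in\mathbb R^g$ and all $q\in\mathbb R[x]_n$. Then*

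$$\varphi(|F|^2q^2)\le Cb^2\|q\|_H^2+(bR)^{Cd}\lambda\|q\|_1^2\qquad(q\in\mathbb R[x]_{n-2km}),$$

*where $C$ does not depend on $A_0$.*

*Proof.* We may assume $n\ge2km$, so $m\le d$. Put

$$\sigma=32C_0b,\qquad w=\sigma^2+|F|^2,\qquad \Omega^2=\sigma^2+\sum_j\|F_j\|_1^2,\qquad t=\lambda\Omega^{2m}R^d .$$

By (2.3), $\Omega\le(bR)^C$. Let $n'=n-km$, and let $U\subseteq\mathbb R[x]_{n'}$ be spanned by the eigenvectors with eigenvalue greater than $t$ of the Hankel submatrix of order $n'$. Interlacing gives $\dim U\le r$.

For $0\le i\le m$ consider the seminorm $|p|_i=\varphi(w^{m-i}p^2)^{1/2}$. Since $w-|F|^2=\sigma^2$, and by Lagrange's identity, all $p,p_1,\dots,p_g\in\mathbb R[x]_{n'}$ satisfy

$$\sum_j|F_jp|_{i+1}^2\le|p|_i^2,\qquad\Big|\sum_jF_jp_j\Big|_{i+1}^2\le\sum_j|p_j|_i^2\qquad(i<m).\tag{3.2}$$

Each power $w^l$ is a sum of squares of polynomials of degree at most $kl$, whose squared $\ell^1$ norms add up to at most $\Omega^{2l}$. For $p\in U$ we have $\|p\|_1^2\le R^d\|p\|_2^2\le R^dt^{-1}\|p\|_H^2$. Therefore (3.1) yields

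$$|(u\cdot F)p|_{i+1}^2\le b^2|p|_{i+1}^2+\|p\|_H^2\le\frac{2b^2}{\sigma^2}|p|_i^2\qquad(p\in U,\ |u|=1).\tag{3.3}$$

Let $y\in\mathbb R^g$ be a standard Gaussian vector. Let $\zeta_i$ be the norm of multiplication by $y\cdot F$ from $(U,|\cdot|_i)$ to $(\sum_jF_jU,|\cdot|_{i+1})$, where null vectors are factored out. The dimensions of these spaces add up to at most $(g+1)r\le r^2$. So (3.2) and Subsection 2.2 give $\mathbb E\zeta_i\le2\sqrt{\log r}\le\sqrt m/16$. By (3.3), $\zeta_i$ is a $(2b/\sigma)$-Lipschitz function of $y$. Gaussian concentration and Hölder's inequality now give

$$(\mathbb E\zeta_i^{2m})^{1/2m}\le\frac{\sqrt m}8,\qquad\mathbb E\prod_{i<m}\zeta_i^2\le\Big(\frac m{64}\Big)^m.\tag{3.4}$$

Fix $q\in\mathbb R[x]_{n-2km}$ and put $q_i=(y\cdot F)^iq$. Write $q_i=q_i'+q_i''$, with $q_i'\in U$ and with the coefficient vector of $q_i''$ orthogonal to $U$. By (2.1),

$$|q_i''|_i\le\Omega^{m-i}\|q_i''\|_H\le\Omega^{m-i}\sqrt t\,\|q_i\|_2\le\Omega^m|y|^i\sqrt t\,\|q\|_1 .$$

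By (3.2), multiplication by $y\cdot F$ has norm at most $|y|$ from $|\cdot|_i$ to $|\cdot|_{i+1}$ on all of $\mathbb R[x]_{n'}$. Hence $\zeta_i\le|y|$ and $|q_{i+1}|_{i+1}\le\zeta_i|q_i|_i+2|y||q_i''|_i$. Iterating,

$$\|q_m\|_H\le|q|_0\prod_{i<m}\zeta_i+2m(\Omega|y|)^m\sqrt t\,\|q\|_1 .$$

Square this and take expectations. We have

$$\mathbb E(y\cdot F)^{2m}=(2m-1)!!\,|F|^{2m},\qquad\mathbb E|y|^{2m}\le g^m(2m-1)!!,\qquad(2m-1)!!\ge(m/e)^m.$$

So (3.4) gives

$$\varphi(|F|^{2m}q^2)\le2\Big(\frac e{64}\Big)^m\varphi(w^mq^2)+\Delta,\qquad\Delta=8m^2(g\Omega^2)^mt\|q\|_1^2 .\tag{3.5}$$

Since $m$ is even, the univariate polynomials

$$2^{m-1}(\sigma^{2m}+v^m)-(\sigma^2+v)^m,\qquad\sigma^2+\sigma^{2-2m}v^m-v$$

are nonnegative on $\mathbb R$, and hence are sums of squares. Substitute $v=|F|^2$, multiply by $q^2$ and apply $\varphi$. The first polynomial and (3.5) give $\varphi(|F|^{2m}q^2)\le\sigma^{2m}\varphi(q^2)+2\Delta$. The second then gives

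$$\varphi(|F|^2q^2)\le2\sigma^2\varphi(q^2)+2\Delta .$$

Finally, $2\Delta\le(bR)^{Cd}\lambda\|q\|_1^2$. □

*Proof of Proposition 3.1.* On the cube, (2.1) gives the claim with $\beta=1$. On the ball, put $n_l=d-k-2klm$. We prove by induction on $l=0,\dots,k$ that

$$\varphi(|F|^2q^2)\le b_l^2\|q\|_H^2+R^{(e_l-A_0)d}\|q\|_1^2\qquad(F\in\mathcal F,\ \deg F\le l,\ \deg q\le n_l),\tag{3.6}$$

where $b_l\ge1$ and $e_l\ge0$ depend on $k$ but not on $A_0$. The case $l=0$ is clear.

Let $F\in\mathcal F$ have degree at most $l\ge1$, and let $|u|=1$. By (2.4) we can write $u\cdot F=f_0+k^2\,x\cdot F'$, where $f_0\in[-1,1]$ and $F'\in\mathcal F$ has degree at most $l-1$. For $\deg q\le n_{l-1}$, Lagrange's identity and the ball constraint give

$$\varphi\big((x\cdot F')^2q^2\big)\le\varphi(|x|^2|F'|^2q^2)\le\varphi(|F'|^2q^2).$$

So (3.1) holds with $n=n_{l-1}$, $b^2=2+2k^4b_{l-1}^2$ and $\lambda=2k^4R^{(e_{l-1}-A_0)d}$. Lemma 3.2 completes the induction.

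We now fix $A_0=e_k+2$, and take $A_1$ so large that $n_k\ge D$. Represent $\xi\in\mathcal W$ as in (2.6). Then $\|q\|_1^2\le4R^D\|\xi\|^2$, so (3.6) proves the proposition with $\beta^2=b_k^2+1$. □

It follows that the GNS operators change the level $N$ by a bounded amount, in the following sense.

**Corollary 3.3.** *There is $\beta_1=\beta_1(k)\ge\beta$ with the following property. If $F\in\mathcal F$, $0<\eta\le\frac12$, $n\in\mathbb R$ and $T=e^{\eta(N-n)}$, then for all $\xi\in\mathcal W$,*

$$\sum_j\|T^{1/2}X_{F_j}T^{-1/2}\xi\|^2\le\beta_1^2\|\xi\|^2,\qquad\sum_j\|T^{-1/2}[T,X_{F_j}]T^{-1/2}\xi\|^2\le\beta_1^2\eta^2\|\xi\|^2 .$$

*Proof.* After complexifying, consider the entire function $\Phi(\omega)=(e^{\omega N}X_{F_j}e^{-\omega N})_j$, whose values are operators $\mathcal W\to\mathcal W^g$. Its norm depends only on $\operatorname{Re}\omega$. It is at most $\beta$ for $\operatorname{Re}\omega=0$. By Lemma 2.1(1), its transpose, and (2.3), it is at most $R^C$ for $\operatorname{Re}\omega=\pm\frac12\log R$.

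The three lines theorem gives $\|\Phi(\omega)\|\le\beta e^C$ for $|\operatorname{Re}\omega|\le\frac12$. Cauchy's estimate then gives $\|\Phi'\|\le4\beta e^C$ on $[-\frac14,\frac14]$. The operators in the statement are $\Phi(\eta/2)$ and $\Phi(\eta/2)-\Phi(-\eta/2)$. □

## 4. Approximate joint eigenvectors

For flat data one diagonalizes the GNS operators simultaneously. This section provides a substitute. For a unit vector $\psi\in\mathcal W$ define

$$V(\psi)=\sup_{F\in\mathcal F}\sum_j\big(\|F_j\psi\|^2-\langle F_j\psi,\psi\rangle^2\big),\qquad\mathbf m(\psi)=\big(\langle x^\alpha\psi,\psi\rangle\big)_{|\alpha|\le k}.$$

By Proposition 3.1, $0\le V\le\beta^2$ and $V$ is $C$-Lipschitz. The map $\mathbf m$ is $2$-Lipschitz for the maximum norm $|\cdot|_\infty$. All random vectors in this section take finitely many values.

**Lemma 4.1.** *There are constants $A,C$, depending only on $k$, with the following property. Let $2A\log r\le b\le D$, and let $\psi_0\in\mathcal W_{D-b}$ be a unit vector. Then there is a random unit vector $\psi\in\mathcal W_{D-b/2}$ such that*

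$$|\mathbb E\,\mathbf m(\psi)-\mathbf m(\psi_0)|_\infty\le r^{-c_0-3},\qquad\mathbb P\Big(V(\psi)>C\frac{\log^2r}{b^2}\Big)\le\frac18 .$$

*Proof.* We minimize a potential consisting of an entropy and a penalty for high levels. We then compare the minimizer with two kinds of perturbations.

*Step 1: the potential.* Put

$$\eta=\frac{A\log r}b\in\Big[\frac1r,\frac12\Big],\qquad T=e^{\eta(N-D+b)},\qquad G=I+T,\qquad\Gamma(\psi)=\langle G\psi,\psi\rangle .$$

Then $\Gamma\ge1$ on unit vectors, and $\Gamma(\psi_0)\le2$. Choose $c_1=c_1(k)$ with $r^{c_1}\ge4\beta_1^2r^{19}$ for all $r\ge3$. Let $\Sigma$ be the compact set of unit vectors of $\mathcal W$ with $\Gamma\le r^{c_1}$.

For $\psi\in\Sigma$ we have $\|(1-\pi_{D-b/2})\psi\|^2\le r^{c_1-A/2}$. Also $R^{-b/4}\le r^{-A/2}$. By Lemma 2.1(2),

$$\|(1-\pi_{D-b/2})\psi\|\le\theta,\qquad\operatorname{def}(\psi)\le\theta,\qquad\text{where }\theta=3r^{2k+c_1-A/4}.\tag{4.1}$$

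The constant $A$ is chosen last. Thus $\theta$ is smaller than any prescribed power of $1/r$ whose exponent depends only on $k$.

Let $\delta=r^{-4c_0-12}$, and for a unit vector $\psi\in\mathcal W$ define

$$S(\psi)=\min_{p\in\mathbb R[x]_{2k}}\Big(\log\operatorname{Tr}e^{X_p}-\langle X_p\psi,\psi\rangle+\delta\|p\|_2^2\Big).\tag{4.2}$$

The first two terms have a nonnegative sum, and $p=0$ gives at most $\log r$. Hence $0\le S\le\log r$, the function $S$ is continuous, and every minimizer satisfies

$$\|p\|_2\le\sqrt{r/\delta},\qquad\|p\|_1\le r^k\sqrt{r/\delta}.\tag{4.3}$$

Put $\Psi=S+\log\Gamma\ge0$ and $K=r^{c_0+5}$. Among all random vectors $\psi\in\Sigma$, choose one that minimizes

$$\mathbb E\Psi(\psi)+K\,|\mathbb E\,\mathbf m(\psi)-\mathbf m(\psi_0)|_\infty .$$

It exists because the convex hull of $(\Psi,\mathbf m)(\Sigma)$ is compact. Comparison with $\psi_0$ shows that the minimum is at most $2\log r\le r$. Hence

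$$|\mathbb E\,\mathbf m(\psi)-\mathbf m(\psi_0)|_\infty\le r^{-c_0-4},\qquad\mathbb P\big(\Gamma(\psi)>r^{16}\big)\le\tfrac18 .\tag{4.4}$$

Fix a value $\psi$, taken with positive probability, for which $\Gamma:=\Gamma(\psi)\le r^{16}$. Replacing this value by any random $\psi'\in\Sigma$ cannot decrease the minimized quantity. Therefore

$$\mathbb E\Psi(\psi')-\Psi(\psi)+K\,|\mathbb E\,\mathbf m(\psi')-\mathbf m(\psi)|_\infty\ge0 .\tag{4.5}$$

We shall deduce that $V(\psi)\le C\eta^2$.

*Step 2: two perturbations.* Fix $F\in\mathcal F$. Put $z_j=F_j-\langle F_j\psi,\psi\rangle$ and $Z_j=X_{z_j}$, so that $\|z_j\|_1\le r^{c_0}$ and $\langle Z_j\psi,\psi\rangle=0$. Set

$$v_j=\|Z_j\psi\|^2,\qquad u_j=\frac{\langle GZ_j\psi,Z_j\psi\rangle}\Gamma,\qquad\kappa_j=\frac{\langle[G,Z_j]\psi,Z_j\psi\rangle}\Gamma .$$

Let $J=\{j\colon v_j\ge r^{-3}\}$ and $u=\sum_{j\in J}u_j$. Corollary 3.3 and Cauchy-Schwarz give

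$$u_j\le4\beta_1^2,\qquad\sum_{j\in J}\kappa_j\le\beta_1\eta\sqrt u .\tag{4.6}$$

Fix $j\in J$ and write $z=z_j$, $Z=Z_j$. For small $h>0$ consider two pairs of symmetric operators:

$$\text{(a)}\quad M_\pm=\frac{\cos(\sqrt hZ)\pm\sin(\sqrt hZ)}{\sqrt2};\qquad\qquad\text{(b)}\quad M_+=\sqrt hZ,\quad M_-=(I-hZ^2)^{1/2}.$$

In both cases $M_+^2+M_-^2=I$. Let $\psi'$ equal $M_\pm\psi/\|M_\pm\psi\|$ with probability $\|M_\pm\psi\|^2$.

For small $h$, all these vectors lie in $\Sigma$. Indeed, three of them tend to $\psi$. At the fourth, $Z\psi/\|Z\psi\|$, the function $\Gamma$ has the value $\Gamma u_j/v_j\le4\beta_1^2r^{19}$.

Below, $h\to0$ with all other data fixed. In both cases, every symmetric $Y$ satisfies

$$\mathbb E\langle Y\psi',\psi'\rangle=\langle Y\psi,\psi\rangle+h\langle[Y,Z]\psi,Z\psi\rangle+O(h^2).\tag{4.7}$$

Let $p$ be a minimizer in (4.2) for $\psi$. By Lemma 2.1, (4.1), (4.3) and (4.7), a sufficiently large $A$ ensures that

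$$\begin{aligned}K\,|\mathbb E\,\mathbf m(\psi')-\mathbf m(\psi)|_\infty&\le hr^{-3}+o(h),\\|\mathbb E\langle X_p\psi',\psi'\rangle-\langle X_p\psi,\psi\rangle|&\le hr^{-3}+o(h).\end{aligned}\tag{4.8}$$

It also ensures that

$$0\le\|z_i\psi\|^2-v_i\le\tfrac12r^{-3}\qquad(1\le i\le g).\tag{4.9}$$

*Step 3: perturbation (a) lowers the entropy.* Here $M_+^2-M_-^2=\sin(2\sqrt hZ)$, so both outcomes have probability $\frac12+O(h^{3/2})$. For the outcome $\pm$ we test (4.2) with

$$p'=p\pm2\sqrt h\,z-2hz^2 .$$

By Lemma 2.1(3) and the Golden-Thompson inequality,

$$\operatorname{Tr}e^{X_{p'}}\le\operatorname{Tr}\big(e^{X_p}e^{\pm2\sqrt hZ-2hZ^2}\big)=\operatorname{Tr}\big(e^{X_p}(I\pm2\sqrt hZ)\big)+O(h^{3/2}).$$

Concavity of the logarithm gives $\mathbb E\log\operatorname{Tr}e^{X_{p'}}\le\log\operatorname{Tr}e^{X_p}+o(h)$.

For the second term in (4.2), we use (4.8) and (4.9):

$$\begin{aligned}\mathbb E\langle X_{p'}\psi',\psi'\rangle&=\mathbb E\langle X_p\psi',\psi'\rangle+2\sqrt h\langle Z\sin(2\sqrt hZ)\psi,\psi\rangle-2h\|z\psi\|^2+o(h)\\&\ge\langle X_p\psi,\psi\rangle+h(2v_j-2r^{-3})+o(h).\end{aligned}$$

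For the third term, (4.3) and the choice of $\delta$ give

$$\delta\big(\mathbb E\|p'\|_2^2-\|p\|_2^2\big)\le4h\delta(1+\|p\|_2)\|z\|_1^2+o(h)\le hr^{-3}+o(h).$$

Finally, (4.7) and concavity give $\mathbb E\log\Gamma(\psi')\le\log\Gamma+h\kappa_j+o(h)$. Insert these estimates and (4.8) into (4.5), divide by $h$, and let $h\to0$. We obtain

$$0\le-2v_j+\kappa_j+4r^{-3}.\tag{4.10}$$

*Step 4: perturbation (b) controls the level.* Testing (4.2) with $p$ itself gives $\mathbb ES(\psi')\le S(\psi)+hr^{-3}+o(h)$.

With probability $hv_j$ we have $\Gamma(\psi')/\Gamma=u_j/v_j$. Otherwise, since $\langle G\psi,Z^2\psi\rangle=\Gamma(u_j-\kappa_j)$, we have

$$\Gamma(\psi')/\Gamma=1+h(v_j-u_j+\kappa_j)+O(h^2).$$

The inequality $\log t\le t/2$ shows that $v_j\log(u_j/v_j)\le u_j/2$. So (4.5) and (4.8) yield

$$0\le v_j-\tfrac12u_j+\kappa_j+2r^{-3}.\tag{4.11}$$

*Step 5: conclusion.* Add (4.10) and (4.11), and sum over $J$. Since $gr^{-3}\le\eta^2$, (4.6) gives

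$$\sum_{j\in J}v_j\le2\beta_1\eta\sqrt u-\tfrac12u+6\eta^2\le(2\beta_1^2+6)\eta^2 .$$

The indices outside $J$ contribute at most $\eta^2$. By (4.9), and because $F$ was arbitrary, $V(\psi)\le(2\beta_1^2+8)\eta^2$.

It remains to project every value of the minimizing random vector onto $\mathcal W_{D-b/2}$ and normalize it. By (4.1), this moves each value by at most $2\theta$. It therefore changes $\mathbf m$ and $V$ by at most $C\theta$. For large $A$, the lemma now follows from (4.4). □

**Theorem 4.2.** *Assume (2.2). There is a random unit vector $\psi\in\mathcal W$ such that*

$$\mathbb EV(\psi)\le C\Big(\frac{\log r}d\Big)^2,\qquad|\mathbb E\langle f\psi,\psi\rangle-\varphi(f)|\le d^{-2}\|f\|\quad(f\in\mathbb R[x]_k).$$

*Proof.* Let $\psi_0$ be the normalization of $\pi_{D/2}[1]$. By (2.7), it is within $2R^{-D/4}$ of $[1]$. For large $A_1$, each entry of $\mathbf m(\psi_0)$ is thus within $r^{-c_0-3}$ of the corresponding moment of $\varphi$.

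Put $b_i=2^{-i-1}D$, and let $n$ be the first index with $b_n<2A\log r$. Apply Lemma 4.1 to $\psi_0$ with $b=b_0$, and keep the outcomes that satisfy its bound on $V$. The other outcomes lie in $\mathcal W_{D-b_1}$. Apply the lemma to each of them with $b=b_1$, and continue in this way up to $b_{n-1}$.

The probability of reaching stage $i$ is at most $8^{-i}$. Hence

$$\mathbb EV(\psi)\le C\sum_{i<n}8^{-i}\frac{\log^2r}{b_i^2}+8^{-n}\beta^2\le C\frac{\log^2r}{d^2},$$

where we used $8^{-n}\le(b_n/b_0)^2$. The total error in each moment is at most $(n+1)r^{-c_0-3}\le r^{-c_0-2}$. Now apply (2.3). □

## 5. Extraction of minimizers

We now drop the standing assumption (2.2). We first prove the main theorem, then apply it to POP, and finally show that its error bound is attained.

### 5.1. From vectors to points

**Theorem 5.1.** *For every $k\ge2$ there is $C=C(k)$ such that the following holds. Let $\varphi$ be a state of order $d$ on the ball or the cube $B\subset\mathbb R^g$. Suppose that its Hankel matrix has at most $r$ eigenvalues greater than $\tau\in[0,1)$, where $r\ge g+d$. Define $d_\tau$ and $\varepsilon$ by (1.3), and assume $d_\tau\ge C\log r$. Then there is a finitely supported probability measure $\mu$ on $B$ such that*

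$$\Big|\varphi(f)-\int f\,d\mu\Big|\le\varepsilon\|f\|\quad\text{for all }f\in\mathbb R[x]_k,\qquad\int\operatorname{viol}\,d\mu\le\varepsilon .\tag{5.1}$$

*Here $\|\cdot\|$ is the supremum norm for the ball, and the $\ell^1$ norm of the coefficients for the cube.*

*Proof.* Restrict $\varphi$ to the order $d'=\lfloor d_\tau/A_0\rfloor$. Then $\tau\le(g+d')^{-A_0d'}$. For large $C$ we also have $d'\ge d_\tau/(2A_0)\ge A_1\log r$. By interlacing, the restriction satisfies (2.2). Let $\psi$ be the random vector provided for it by Theorem 4.2, and let $\mu$ be the distribution of

$$a=\big(\langle X_{x_1}\psi,\psi\rangle,\dots,\langle X_{x_g}\psi,\psi\rangle\big).\tag{5.2}$$

Since $a_j^2\le\|x_j\psi\|^2$, we have $a\in B$. We claim that

$$|\langle f\psi,\psi\rangle-f(a)|\le k^2\|f\|\,V(\psi)\qquad(f\in\mathbb R[x]_k).\tag{5.3}$$

Suppose that $f=f(a)+\sum_j(x_j-a_j)F_j$ with $\deg F_j<k$. Each $(x_j-a_j)\psi$ is orthogonal to $\psi$, so

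$$\langle f\psi,\psi\rangle-f(a)=\sum_j\big\langle(x_j-a_j)\psi,\ (F_j-\langle F_j\psi,\psi\rangle)\psi\big\rangle .$$

On the ball, take $F$ from (2.4). Then $x\in\mathcal F$ and $F\in k^2\|f\|\mathcal F$, and (5.3) follows by Cauchy-Schwarz. On the cube, telescoping each monomial gives such $F_j$ with $\sum_j\|F_j\|_1\le k\|f\|_1$. The $j$th summand has modulus at most $\|F_j\|_1V(\psi)$, which again proves (5.3).

Taking expectations in (5.3) gives the first estimate in (5.1). If $s$ is admissible, then $\langle s\psi,\psi\rangle\ge0$. So (5.3) also gives $\operatorname{viol}(a)\le k^2V(\psi)$, and the second estimate follows. □

By Weyl's inequality, the assumption on the eigenvalues holds whenever $H$ is within $\tau$, in operator norm, of a matrix of rank at most $r$. That matrix need not be Hankel, positive semidefinite or flat.

**Corollary 5.2.** *Let $\varphi$ be a state of order $d$ on the ball, in any number of variables, and put $r=\operatorname{rk}H+d$. If $d\ge C\log r$, then (5.1) holds with $\varepsilon=C(\log r/d)^2$ for some finitely supported probability measure $\mu$ on $B$.*

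*Proof.* Let $g'=\min\{g,\operatorname{rk}H\}$. After an orthogonal change of variables, $\varphi(x_j^2)=0$ for $j>g'$. By (2.1) and Cauchy-Schwarz, $\varphi$ vanishes on every monomial that contains such a variable. So $\varphi$ factors through restriction to $\mathbb R^{g'}$. This restriction preserves admissibility and does not increase supremum norms. Apply Theorem 5.1 in $g'$ variables with $\tau=0$. □

### 5.2. Polynomial optimization

Consider (1.1), with the constraints scaled so that $\|s_i\|\le1$. Put

$$\nu(a)=\max\{0,-s_1(a),\dots,-s_h(a)\},$$

and let $\mathcal S$ be the feasible set.

**Corollary 5.3.** *Suppose that an optimal solution of (1.2) satisfies the assumptions of Theorem 5.1 or of Corollary 5.2, and let $\varepsilon$ be the corresponding error.*

1. *For every $\Lambda\ge0$ there is $a\in B$ with*
$$f(a)+\Lambda\nu(a)\le f^{(d)}+(\|f\|+\Lambda)\varepsilon .$$
2. *If $\mathcal S\ne\emptyset$ and $\operatorname{dist}(a,\mathcal S)\le\kappa\,\nu(a)^\vartheta$ on $B$ for some $0<\vartheta\le1$, then*
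$$0\le f^*-f^{(d)}\le\|f\|\big(\varepsilon+k^2\kappa\,\varepsilon^\vartheta\big).$$

*Proof.* We have $\nu\le\operatorname{viol}$. For (1), integrate $f+\Lambda\nu$ against $\mu$ and choose the best atom. For (2), the gradient bound of Subsection 2.2 gives $f^*\le f(a)+k^2\|f\|\kappa\,\nu(a)^\vartheta$ on $B$. Integrate this and apply Jensen's inequality. □

The theorem can also be read as a restriction on the spectrum of a solution that misses the optimum. Let $\sigma_1(H)\ge\sigma_2(H)\ge\cdots$ be the eigenvalues of $H$, continued by zeros.

**Corollary 5.4.** *Let $f\in\mathbb R[x]_k$ have extreme values $f_{\min}<f_{\max}$ on the unit sphere. Let $\varphi$ be a state of order $d\ge k$ that vanishes on $(1-|x|^2)\mathbb R[x]_{2d-2}$. Suppose that*

$$\varphi(f)\le f_{\min}-\gamma(f_{\max}-f_{\min}),\qquad0<\gamma\le1 .$$

*Then, with $c=c(k)>0$,*

$$\operatorname{rk}H\ge e^{c\sqrt\gamma\,d}-d .$$

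*Moreover, every integer $r$ with $g+d\le r\le e^{c\sqrt\gamma\,d}$ satisfies*

$$\sigma_{r+1}(H)\ge r^{-\log(g+d)/(c\sqrt\gamma)} .$$

*Proof.* Modulo $1-|x|^2$ we may assume that $f$ is harmonic. After subtracting $f_{\min}$, the maximum principle gives $f\ge0$ on $B$ and $\varphi(f)\le-\gamma\|f\|$. Hence (5.1) is impossible with $\varepsilon<\gamma$.

For small $c$, Corollary 5.2 therefore excludes $\log(\operatorname{rk}H+d)\le c\sqrt\gamma\,d$. For the second claim we may assume that $\tau=\sigma_{r+1}(H)<1$. Theorem 5.1 then excludes $\log r\le c\sqrt\gamma\,d_\tau$. Thus $d_\tau<\log r/(c\sqrt\gamma)\le d$, and the claim follows from (1.3). □

### 5.3. Optimality of the error

The lower bound uses a measure on a union of lines through the origin. Near the origin, polynomials of degree $d$ cannot separate these lines.

**Theorem 5.5.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge k$ and $d^C\le r\le e^d$. Then there is a state of order $d$ on the ball of some $\mathbb R^g$, with $g+d\le r$ and $\operatorname{rk}H\le r$, such that*

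$$|a|^2+64\operatorname{viol}(a)\ge\varphi(|x|^2)+c\Big(\frac{\log r}d\Big)^2\qquad\text{for all }a\in B.$$

*In particular, (5.1) can hold for this state only if $\varepsilon\ge\frac c{65}(\log r/d)^2$.*

*Proof.* Put $m=\lfloor\frac1{32}\log r\rfloor$, $g=16m$ and $\eta=c_2m/d$, where the absolute constant $c_2\le\frac1{20}$ is chosen below. Let $J=\{t\in\mathbb R\colon5\eta\le|t|\le1\}$. Let $y$ be uniform on $\{\pm g^{-1/2}\}^g$, and let $t$ be uniform on $J$. Define

$$\varphi(p)=(1-\eta^2)\,\mathbb E_y\,p(\eta y)+\eta^2\,\mathbb E_y\mathbb E_t\,p(ty).$$

This measure is supported on at most $2^g$ lines. So for large $C$, both $\operatorname{rk}H$ and $g+d$ are at most $2^g(d+1)\le r$. Also $\varphi(|x|^2)\le2\eta^2$.

We shall show that for $|a|\le2\eta$ the quadratic

$$s_a=|x-a|^2-\eta^2/4$$

satisfies $\varphi(s_aq^2)\ge0$ for all $q\in\mathbb R[x]_d$. Since $\|s_a\|\le4$, this gives $\operatorname{viol}(a)\ge\eta^2/16$ for these $a$. Then $|a|^2+64\operatorname{viol}(a)\ge4\eta^2$ on all of $B$, which proves the theorem.

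First let $q_0$ be a polynomial in $y$ of degree at most $m$. Write it as a multilinear polynomial in the signs $\sqrt g\,y_j$, and let $\partial_j$ be the derivative with respect to the $j$th sign. Multiplication by that sign is $\partial_j+\partial_j^\intercal$, and $\sum_j\mathbb E(\partial_jq_0)^2\le m\,\mathbb Eq_0^2$. Hence every $a'\in\mathbb R^g$ satisfies $\mathbb E(a'\cdot y)q_0^2\le2|a'|\sqrt{m/g}\;\mathbb Eq_0^2$, and so

$$\mathbb E|y-a'|^2q_0^2\ge(1-|a'|+|a'|^2)\,\mathbb Eq_0^2\ge\tfrac34\mathbb Eq_0^2 .\tag{5.4}$$

Now let $q\in\mathbb R[x]_d$. Write $q(\eta y)=q_0(y)+q_1(y)$, where $q_0$ collects the homogeneous terms of degree at most $m$. Take $a'=a/\eta$, so that $|y-a'|\le3$. By (5.4) and the triangle inequality,

$$\mathbb E|y-a'|^2q(\eta y)^2\ge\tfrac38\mathbb Eq(\eta y)^2-16\,\mathbb Eq_1^2 .$$

Moreover, $s_a(ty)\ge8\eta^2$ for $t\in J$. Therefore

$$\varphi(s_aq^2)\ge-16\eta^2\,\mathbb E_yq_1(y)^2+8\eta^4\,\mathbb E_y\mathbb E_t\,q(ty)^2 .\tag{5.5}$$

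It remains to bound $q_1$. Fix $y$, and put $P(t)=q(ty)$ and $M=\max_J|P|$. Expanding in Legendre polynomials on each half of $J$ gives $M^2\le2(d+1)^2\,\mathbb E_tP(t)^2$.

Write $P(t)=P_0(t^2)+tP_1(t^2)$. On $[25\eta^2,1]$ we have $|P_0|\le M$ and $|P_1|\le M/(5\eta)$. We use Bernstein's inequality [DL93, Chapter 4]: a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ has modulus at most $\max_\pm|\omega\pm\sqrt{\omega^2-1}|^d$ at $\omega\in\mathbb C$. For complex $|z|\le5\eta$, the point $z^2$ is within $50\eta^2$ of the left endpoint of $[25\eta^2,1]$. After rescaling this interval we obtain

$$|P(z)|\le2e^{C_2d\eta}M\qquad(|z|\le5\eta)$$

with an absolute constant $C_2$.

Choose $c_2$ so that $e^{C_2c_2}\le2$. The number $q_1(y)$ is the remainder at $\eta$ of the Taylor series of $P$ after order $m$. Cauchy's estimates give

$$|q_1(y)|\le2^{m+1}M\sum_{j>m}5^{-j}\le2^{-m-1}M .$$

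Thus $q_1(y)^2\le4^{-m}(d+1)^2\,\mathbb E_tq(ty)^2$. If $r\ge d^C$ with $C$ large, then $4^{-m}(d+1)^2\le\eta^2/2$, and the right-hand side of (5.5) is nonnegative. □

## 6. Conclusions

For a POP of fixed degree on the ball, the eigenvalues of the Hankel matrix alone can certify that a relaxation is close to a nearly feasible measure. Once $d_\tau$ exceeds a multiple of $\log r$, the error is $O((\log r/d_\tau)^2)$ relative to supremum norms. It does not depend on the number of constraints or on the least nonzero singular value. For exact rank it does not depend on the number of variables either, and its order is optimal when $r$ exceeds a fixed power of $d$.

The result has limits. The error does not tend to zero at a fixed order as the data approach a flat matrix, so in that regime the estimates of [KPV18] remain complementary. We have not shown that the dependence on $\tau$ is optimal, and on the cube we obtain only the coefficient norm. The points (5.2) come from a finite-dimensional minimization over vectors for the GNS operators. We have not analyzed its running time or optimized the constants.

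## References

[AW02] R. Ahlswede, A. Winter: *Strong converse for identification via quantum channels*, IEEE Trans. Inform. Theory 48 (2002) 569–579.

[BM23] L. Baldi, B. Mourrain: *On the effective Putinar's Positivstellensatz and moment approximation*, Math. Program. 200 (2023) 71–103.

[BKS14] B. Barak, J. Kelner, D. Steurer: *Rounding sum-of-squares relaxations*, Proc. STOC 2014; `arXiv:1312.6652`.

[BKS17] B. Barak, P. Kothari, D. Steurer: *Quantum entanglement, sum of squares, and the log rank conjecture*, Proc. STOC 2017.

[BRS11] B. Barak, P. Raghavendra, D. Steurer: *Rounding semidefinite programming hierarchies via global correlation*, Proc. FOCS 2011.

[Bha97] R. Bhatia: *Matrix analysis*, Springer, 1997.

[Ble15] G. Blekherman: *Positive Gorenstein ideals*, Proc. Amer. Math. Soc. 143 (2015) 69–86.

[B+26] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera: *Optimal degree bounds for sum-of-squares representations*, preprint `arXiv:2610.24638`.

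[BLM13] S. Boucheron, G. Lugosi, P. Massart: *Concentration inequalities*, Oxford University Press, 2013.

[CT73] J. M. Combes, L. Thomas: *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Commun. Math. Phys. 34 (1973) 251–270.

[CF96] R. E. Curto, L. A. Fialkow: *Solution of the truncated complex moment problem for flat data*, Mem. Amer. Math. Soc. 119 (1996), no. 568.

[DL93] R. A. DeVore, G. G. Lorentz: *Constructive approximation*, Springer, 1993.

[Eld20] R. Eldan: *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Related Fields 176 (2020) 737–755.

[FF21] K. Fang, H. Fawzi: *The sum-of-squares hierarchy on the sphere and applications in quantum information theory*, Math. Program. 190 (2021) 331–360.

[HL05] D. Henrion, J.-B. Lasserre: *Detecting global optimality and extracting solutions in GloptiPoly*, in: Positive polynomials in control, 293–310, Springer, 2005.

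[JWX26] F. Granha Jeronimo, P. Wu, H. Xu: *An argmax principle for sum-of-squares relaxations on the sphere*, preprint `arXiv:2608.02594`.

[Kel28] O. D. Kellogg: *On bounded polynomials in several variables*, Math. Z. 27 (1928) 55–64.

[KPV18] I. Klep, J. Povh, J. Volčič: *Minimizer extraction in polynomial optimization is robust*, SIAM J. Optim. 28 (2018) 3177–3207.

[Las01] J.-B. Lasserre: *Global optimization with polynomials and the problem of moments*, SIAM J. Optim. 11 (2001) 796–817.

[RT12] P. Raghavendra, N. Tan: *Approximating CSPs with global cardinality constraints using SDP hierarchies*, Proc. SODA 2012.

[Tro15] J. A. Tropp: *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn. 8 (2015) 1–230.

[WM10] H. M. Wiseman, G. J. Milburn: *Quantum measurement and control*, Cambridge University Press, 2010.
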